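# Nonparametric Inverse Multiobjective Optimization under Varying Prices: Generic Recovery of Any Number of Objectives and a 2n+1 Threshold for Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population shares $p$ unknown smooth, strongly convex objectives of a decision in $\mathbb R^n$, and each member weights them differently. We see one anonymous noisy decision per person, together with the prices that person faced. Neither the objectives nor the distribution of weights has a parametric form. We first prove that, for every $n$ and $p$ and for generic objectives and weight distributions, observations at all prices identify the objectives, the weight distribution, the feasible region and the law of the independent centered noise. Identification holds among all models with at most $p$ objectives, up to an affine relabeling of the weights.

For rates, we assume that the feasible region and the price and noise laws are known, that prices cover the gradients of the objectives, and that the characteristic function of the noise decays at most polynomially, with order $\beta$. On interior regions where their gradients never all coincide, generic objectives of smoothness $s+2$ can then be estimated at rate $N^{-s/(2s+2\beta+n)}$. The exponent does not depend on $p$, and it is minimax optimal for exact observations when $p\ge n+1$. In the same setting, there is a nonempty open set of objectives for which generic preference distributions can be learned at a polynomial rate if and only if $p\le 2n+1$.

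**Key words:** inverse optimization; multiobjective optimization; identifiability; preference heterogeneity; minimax rates

## 1. Introduction

A firm with many customers rarely sees enough of any one of them to learn how that customer decides. It may still hope to learn which criteria its customers trade off, and how the trade-offs are distributed. Dong and Zeng (2018) posed this task as an inverse multiobjective optimization problem (IMOP). They proved that parameters and weights are recovered under four conditions: the objectives belong to a known parametric family, the problem is identifiable, the data are noiseless, and different weights give different decisions. The last condition forces $p\le n+1$, and it means that each person's weights can be read from that person's decision.

This leaves open the question behind their work. *Can a population be learned when its criteria are unknown and none of its members can be learned?*

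An example shows the difficulty. Let the decision be a quantity $x\in[0,1]$, sold at price $u$. A person with weights $w$ minimizes $\sum_iw_if_i(x)-ux$. For $0<t<1$,

$$\mathbb P(x\le t\mid u)=\mathbb P\Big(\sum_iw_i\dot f_i(t)\ge u\Big),\tag{1}$$

where the dot denotes a derivative. The data thus consist of projections of the weight distribution along a curve of directions. Both the distribution and the directions are unknown. For $n\ge2$, the projections are also distorted by the unknown curvature of the objectives.

We show that the answer is nevertheless generically yes, for any number of criteria. We also find the number of criteria beyond which the preference distribution, although identified, generically cannot be learned at a polynomial rate.

### 1.1. Literature Review

Data-driven inverse optimization usually fits one objective to pairs of signals and decisions (Keshavarz et al. 2011, Aswani et al. 2018). With several objectives, Chan and Lee (2017) infer weights for known criteria. Gebken and Peitz (2019) infer criteria in a finite basis when the weights are supplied. Dong and Zeng (2018) treat both as unknown, and their parametric model has online and distributionally robust versions (Dong et al. 2020, Dong and Zeng 2020).

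In econometrics, nonparametric identification commonly relies on inverting a decision to obtain the individual's type (Matzkin 2003). Chernozhukov et al. (2018) allow vector types in a single market. Their types have the dimension of the decision, a specified distribution, and a known form of interaction with the decision. Centorrino et al. (2026) identify preferences and their distribution from several nonlinear price schedules. With unrestricted heterogeneity, point identification fails (Hausman and Newey 2016). Random coefficient regression allows types of high dimension, but the directions of projection are observed (Beran et al. 1996, Gaillac and Gautier 2021).

Three ideas come from tomography. Moments of projections can determine unknown viewing angles (Basu and Bresler 2000; see also Panaretos 2009). Directions lying on no algebraic cone determine a compactly supported measure (Cuesta-Albertos et al. 2007). Missing directions cause severe instability (Quinto 1993). Our views are arbitrary linear maps with unknown polynomial weights. To our knowledge, the joint recovery of nonparametric objectives and weights has not been established for arbitrary $n$ and $p$.

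### 1.2. Contributions

(i) *Identification for any number of criteria.* Under two generic conditions, observations at all prices identify the whole model up to relabeling (Theorem 1). Competing models have at most $p$ objectives and need not be generic. The main step is an algebraic rigidity theorem, Proposition 1.

(ii) *A rate exponent that does not depend on $p$.* Under Assumption 1 and near any regular model, one estimator recovers the objectives at the rate of an $n$-dimensional density deconvolution problem. This is optimal for exact observations when $p\ge n+1$ (Theorem 2).

(iii) *A sharp threshold for preferences.* Under Assumption 1, polynomial rates for generic preference distributions hold on a nonempty open set of objectives exactly when $p\le2n+1$ (Theorem 3 and Corollary 2). Population inference can therefore handle twice as many dimensions of heterogeneity as inference from a single decision.

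### 1.3. Organization

Section 2 presents the model and the generic conditions. Section 3 treats identifiability, Section 4 estimation, and Section 5 the threshold. Section 6 concludes. Lemmas are proved in the Appendix.

### 1.4. Notation

Let $n\ge1$, $p\ge2$ and $d=p-1$. We record a weight vector by its first $d$ entries, so the simplex is $W=\{w\in\mathbb R^d_+:\sum_iw_i\le1\}$. The space of complex polynomials in $w$ of degree at most $k$ is $\mathcal P_k$. The image of a measure $\mu$ under $\tau$ is $\tau_\#\mu$. We write $\mathcal C^t$ for Hölder spaces (with top derivatives of order $\lceil t\rceil-1$), $H^t$ for Sobolev spaces, and $W_1$ for the Wasserstein distance. Constants $c,C>0$ may change from line to line.

## 2. Inference from Anonymous Decisions

### 2.1. Decision Making Problem with Multiple Objectives and Prices

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $f=(f_1,\dots,f_p)$ be $C^2$ on $X$ with positive definite Hessians. At price $u\in\mathbb R^n$, everyone faces

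$$\min_{x\in X}\ \{f_1(x)-u\cdot x,\ \dots,\ f_p(x)-u\cdot x\}.\tag{DMP}$$

For $w\in\mathbb R^d$, put $F_w=f_p+\sum_{i\le d}w_i(f_i-f_p)$. If $B(x)$ is the $d\times n$ Jacobian of $(f_i-f_p)_{i\le d}$, then $\nabla F_w=\nabla f_p+B^Tw$. A person with weight $w\in W$ chooses the efficient solution

$$x(w,u)=\arg\min_{x\in X}\{F_w(x)-u\cdot x\}.$$

We observe independent copies of $(u,y)$, where $y=x(w,u)+\varepsilon$. Here $u$, $w\sim\mu$ and $\varepsilon\sim\eta$ are independent, and $\eta$ has mean zero. A *model* is a tuple $(X,f,\mu,\eta)$, and $P_u$ is its law of $y$ given $u$. Primes denote a competing model.

**Remark 1.** (i) Some variation in the problem is needed. At a fixed price, small changes of $f$ away from the efficient set alter no decision.

(ii) Moving $w$ along $\ker B(x)^T$ does not change the decision $x$. So for $p>n+1$, one decision never determines an interior weight.

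(iii) If $\nabla F'_{\tau(w)}=\nabla F_w$ and $\mu'=\tau_\#\mu$ for an affine bijection $\tau$, the two models describe the same population of cost functions, up to additive constants. No data can remove this relabeling.

### 2.2. Gradient Measures

For $x\in\operatorname{int}X$, define a measure on $\mathbb R^n$ by

$$\rho_x=\int q_x(w)\,\delta_{\nabla F_w(x)}\,d\mu(w),\qquad q_x(w)=\det\nabla^2F_w(x).$$

An interior point $x$ is chosen exactly when $u=\nabla F_w(x)$. This change of variables gives, for bounded Borel $\psi$ vanishing when $x\notin\operatorname{int}X$,

$$\iint\psi(x(w,u),u)\,d\mu(w)\,du=\iint\psi(x,u)\,d\rho_x(u)\,dx.\tag{2}$$

**Lemma 1.** *If $P_u=P'_u$ for almost every $u$, then $X=X'$, $\eta=\eta'$, and $\rho_x=\rho'_x$ on $\operatorname{int}X$. If $X=X'$ is given, the noise laws need not have mean zero.*

Let $\mathcal H$ be the space of symmetric $n\times n$ matrices with entries in $\mathcal P_1$, and let $J=\mathcal P_1\times\mathcal H$. The *jet* of $f$ at $(x,v)$ is

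$$(\ell_{x,v},H_x)\in J,\qquad \ell_{x,v}(w)=v\cdot\nabla F_w(x),\quad H_x(w)=\nabla^2F_w(x).$$

Set
$$D=\dim\mathcal P_1+\dim\mathcal P_n,\qquad K=4D+1,\qquad r=(K+n)^{1+\dim J}.$$

For a linear functional $\Lambda$ on $\mathcal P_{K+n}$, define

$$\Phi_\Lambda(\ell,q)=\big(\Lambda(\ell^kq)\big)_{k=0}^K,\qquad(\ell,q)\in\mathcal P_1\times\mathcal P_n.$$

Measures act by integration. We write $|\Lambda|$ for the Euclidean norm of the values of $\Lambda$ on monomials. By definition,

$$\Phi_\mu(\ell_{x,v},q_x)=\Big(\int(v\cdot u)^k\,d\rho_x(u)\Big)_{k=0}^K.\tag{3}$$

We use two elementary facts repeatedly.

**(F1)** By the binomial theorem, an equality $\Phi_\Lambda(\ell,q)=\Phi_{\Lambda'}(\ell',q')$ persists when $\ell,\ell'$ are replaced by $\lambda\ell+c,\ \lambda\ell'+c$.

**(F2)** For $w^1\ne w^2$, the set $\{H:\det H(w^1)=\det H(w^2)=0\}$ has codimension two in $\mathcal H$. Indeed, $H(w^1)$ and $H(w^2)$ can be prescribed independently.

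### 2.3. Two Generic Conditions

Call $(\ell,q)$ *admissible* if $\ell$ is nonconstant and $q$ is not the zero polynomial.

**Definition 1 (Separation).** A distribution $\mu$ is *separating* if:

- **(S1)** $\Phi_\mu$ is injective on admissible pairs;
- **(S2)** its differential is injective at every admissible pair;
- **(S3)** at most $D$ of its coordinates vanish at any admissible pair;
- **(S4)** no nonzero element of $\mathcal P_{2n}$ vanishes on $\operatorname{supp}\mu$.

**Lemma 2.** *There is a nonzero polynomial in the moments of order at most $K+n$ whose nonvanishing implies separation. It is nonzero on a weakly open dense set of distributions on $W$, and on an open dense set of smooth densities in the $C^\infty$ topology.*

**Definition 2 (Richness).** We call $f$ *rich* on a nonempty open set $\Omega\subset\operatorname{int}X$ if no nonzero polynomial on $J$ of degree at most $r$ vanishes at all jets with $x\in\Omega$, $v\in\mathbb R^n$. It is *fully rich* if this holds on $\operatorname{int}X$ for all degrees.

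**Lemma 3.** *In $C^2$, and in $\mathcal C^{s+2}$ for $s>0$, richness on $\Omega$ is open and dense, and full richness holds on a dense $G_\delta$ set.*

## 3. Identifiability Analysis for Nonparametric IMOP

### 3.1. Rigidity of the Moment Variety

Let $Y_\mu\subset\mathbb C^{K+1}$ be the Zariski closure of $\{\Phi_\mu(\ell,\det H):(\ell,H)\in J\}$. By (3), the data supply points of $Y_\mu$, but not the jets that produced them. We show that the variety determines its own parametrization. The first step is that a change of curvature cannot imitate a change of distribution.

**Lemma 4.** *Let $\mu$ be separating. Suppose that for a Zariski dense set of $(\ell,H)\in J$ there is $Q\in\mathcal P_n$ with $\Phi_\Lambda(\ell,\det H)=\Phi_\mu(\ell,Q)$. Then $\Lambda=\Lambda(1)\mu$ on $\mathcal P_{K+n}$.*

**Proposition 1 (Rigidity).** *Let $\mu$ be separating and let $\mu'$ be any distribution on $W$. If $Y_\mu\subset Y_{\mu'}$, there is a real affine bijection $\tau$ with $\tau^{-1}_\#\mu'=\mu$ on $\mathcal P_{K+n}$.*

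*Proof.* **Step 1: a rational change of parameters.** Let $V$ be the irreducible variety $\mathcal P_1\times\overline{\det\mathcal H}$. By (S1), $\Phi_\mu:V\to Y_\mu$ is generically injective, hence birational. The variety $Y_{\mu'}$ is irreducible of dimension at most $\dim V$, so $Y_{\mu'}=Y_\mu$. In particular $\mu'$ is not a point mass, which would give $\dim Y_{\mu'}\le2<\dim V$.

We obtain a dominant rational map $(L,Q)$ from $J$ to $V$ with

$$\int L^kQ\,d\mu=M_k:=\int\ell^k\det H\,d\mu',\qquad0\le k\le K.\tag{4}$$

At a general point of $J$, the pair $(L,Q)$ is the only admissible solution of (4). Uniqueness and (F1) give

$$L(\lambda\ell+c,H)=\lambda L(\ell,H)+c,\qquad L(\ell,\lambda H)=L(\ell,H).\tag{5}$$

**Step 2: orders of vanishing.** Fix an irreducible hypersurface $\Sigma=\{\sigma=0\}$ in $J$. Let $\nu$ be the order of vanishing along $\Sigma$. For a vector of rational functions, take the minimum over its entries. Each $M_k$ is a polynomial, so $\nu(M_k)\ge0$. We claim that

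$$\nu(M_0)=0\quad\text{or}\quad\nu(M_n)=0.\tag{6}$$

Suppose both are positive. Since $M_0$ is a nonzero polynomial in $H$ alone, so is $\sigma$. Whenever $\sigma(H)=0$, we then have $\int\ell^n\det H\,d\mu'=0$ for all $\ell$. The powers $\ell^n$ span $\mathcal P_n$, so $\int|\det H|^2d\mu'=0$. Thus $\det H$ vanishes at two fixed support points of $\mu'$ for all $H$ in a hypersurface. This contradicts (F2).

Next, let $A$ be a nonzero rational map from $J$ to $\mathcal P_1$. Suppose its leading term $\sigma^{-\nu(A)}A$ is nonconstant in $w$ at a general point of $\Sigma$. Applying (S3) to the leading terms of $A$ and $Q$ at such a point gives

$$\nu\Big(\int A^kQ\,d\mu\Big)\ge k\nu(A)+\nu(Q),\ \text{ with equality for all but at most }D\text{ values of }k\le K.\tag{7}$$

**Step 3: $L$ has no poles.** Write $L=b+a$, where $b$ is the constant term in $w$ and $a$ is the linear part. By dominance, $a\ne0$. Suppose $\nu(L)<0$.

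If $\nu(a)\le\nu(b)$, then (7) applies to $A=L$. Choose $k>n$ for which equality holds. Then $k\nu(L)+\nu(Q)\ge0$. For every $j\le n$ it follows that $\nu(M_j)\ge j\nu(L)+\nu(Q)>0$, contradicting (6).

If $\nu(b)<\nu(a)$, then $\nu(b)<0$. By (4),

$$\int a^kQ\,d\mu=(-b)^k\sum_{j=0}^K\binom kjc_j,\qquad c_j=(-b)^{-j}M_j.$$

We have $\nu(c_j)\ge j|\nu(b)|$. By (6), $t:=\min_j\nu(c_j)\le n|\nu(b)|$, so the minimum is attained only at indices $j\le n$. The coefficient of order $t$ in the sum is therefore a nonzero polynomial in $k$ of degree at most $n$, with coefficients in the function field of $\Sigma$. Together with (7) for $A=a$, this gives

$$k\nu(a)+\nu(Q)=k\nu(b)+t$$

for all but at most $D+n$ values of $k\le K$. At least two values remain, so $\nu(a)=\nu(b)$. This is again a contradiction.

**Step 4: linearity.** Since $\Sigma$ was arbitrary, $L$ is a polynomial map. By (5), it is independent of $H$, linear in $\ell$, and fixes constants. It is invertible by dominance. It is real, by conjugating (4) and using uniqueness. Hence $L=\ell\circ\tau$ for a real affine bijection $\tau$.

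With $\tilde\mu=\tau^{-1}_\#\mu'$, we have $M_k=\int(\ell\circ\tau)^k\det(H\circ\tau)\,d\tilde\mu$. So (4) is the hypothesis of Lemma 4 for $\Lambda=\tilde\mu$, and the result follows. ∎

### 3.2. Identifiability of the Population

Given $\tau$, we write $\tilde F_w=F'_{\tau(w)}$ and $\tilde\mu=\tau^{-1}_\#\mu'$, and define $\tilde\ell_{x,v},\tilde q_x$ from $\tilde F$. This relabeling does not change $\rho'$.

**Proposition 2.** *Let $\mu$ be separating and $f$ rich on $\Omega$. Suppose a model with $p$ objectives on $X$ has $\rho'_x=\rho_x$ on $\Omega$. Then for some affine bijection $\tau$, we have $\tilde\mu=\mu$ on $\mathcal P_{K+n}$ and $\nabla\tilde F_w=\nabla F_w$ on $\Omega$ for all $w$.*

*Proof.* The variety $Y_{\mu'}$ is parametrized by polynomials on $J$ of degree at most $K+n$. By Bézout's inequality, its degree is at most $(K+n)^{\dim J}$. An irreducible variety is the zero set of polynomials of degree at most its own degree (Heintz 1983).

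Let $P$ be one such equation of $Y_{\mu'}$. By (3), $P(\Phi_\mu(\ell,\det H))$ vanishes at all jets of $f$ over $\Omega$. Its degree is at most $r$, so it vanishes identically. Thus $Y_\mu\subset Y_{\mu'}$, and Proposition 1 supplies $\tau$.

Now (3) gives $\Phi_\mu(\ell_{x,v},q_x)=\Phi_\mu(\tilde\ell_{x,v},\tilde q_x)$. If both affine functions are nonconstant, they are equal by (S1). If one equals a constant $c$, then

$$\int(\ell_{x,v}-c)^2q_x\,d\mu=\int(\tilde\ell_{x,v}-c)^2\tilde q_x\,d\tilde\mu=0.$$

The determinants are positive on the respective supports. Both measures have the same covariance, which is nonsingular by (S4). Hence both affine functions equal $c$. ∎

**Theorem 1 (Identifiability).** *Let $\mu$ be separating and $f$ rich on $\operatorname{int}X$. Let any model with $p'\le p$ objectives satisfy $P'_u=P_u$ for almost every $u\in\mathbb R^n$. Then $p'=p$, $X'=X$, $\eta'=\eta$, and there is an affine bijection $\tau$ with*

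$$\nabla F'_{\tau(w)}=\nabla F_w\quad\text{on }X\text{ for all }w.$$

*If $f$ is fully rich, then also $\mu'=\tau_\#\mu$.*

*Proof.* If $p'<p$, add objectives of weight zero. Apply Lemma 1 and Proposition 2. The covariance of $\mu'$ is then nonsingular, so no objective was added.

For every $k\ge0$, the polynomial $\int\ell^k\det H\,d(\mu-\tilde\mu)$ now vanishes at all jets of $f$, because $\rho_x=\rho'_x$. Under full richness it vanishes identically. Taking $H=I$ shows that all moments of $\mu$ and $\tilde\mu$ agree. Both have compact support, so they are equal. ∎

Suppose $f$ is fully rich and both supports contain the vertices of $W$. Then $\tau$ permutes the vertices, so the individual objectives are identified up to order and additive constants.

### 3.3. Non-identifiability without the Generic Conditions

Take $n=1$, so that (1) describes all the data.

**Example 1.** Let $d\ge2$ and let $\mu$ be invariant under rotations about its mean $\bar w$. The data depend only on $F_{\bar w}$ and $|B(t)|$. Any small smooth rotation of $B(t)$, varying with $t$, is undetectable. So separation cannot be dropped.

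**Example 2.** Let $d\ge3$ and let $f$ be polynomial. Such $f$ can be rich, since richness is open and polynomials are dense in $C^2$. Some nonzero homogeneous polynomial $P$ vanishes on the curve $B(t)$. Add a small multiple of $P(\partial)\chi$, with $\chi\in C_c^\infty(\operatorname{int}W)$, to a positive continuous density. Its Fourier transform is unchanged on every line $\mathbb RB(t)$, so the data are unchanged. Richness alone therefore does not identify $\mu$.

## 4. Estimators' Consistency and Convergence Rates

From now on, $X$ and $p$ are known. Fix $s>0$ and $C_0>\max\{1,\||x|^2/2\|_{\mathcal C^{s+2}(X)}\}$. Let $\Theta$ consist of all pairs $\theta=(f,\mu)$ with

$$\|f_i\|_{\mathcal C^{s+2}(X)}\le C_0,\qquad\nabla^2f_i\succeq I/C_0,\tag{8}$$

and $\mu$ any distribution on $W$. This set is compact in the product of the $C^2$ and weak topologies. Estimators take values in $\Theta$.

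Fix nonempty open sets $\Omega_0\Subset\Omega\Subset\operatorname{int}X$, with $\Omega$ convex. The loss for the objectives is

$$\Delta(\theta,\theta')=\inf_\tau\Big\{\max_{w\in W}\|\nabla F_w-\nabla\tilde F_w\|_{H^1(\Omega_0)}+|\mu-\tilde\mu|\Big\}.$$

It measures gradients, Hessians and finitely many moments of the weights. The loss for the whole population is $\mathcal W(\theta,\theta')$, the $W_1$ distance between the two laws of $\nabla F_w$ as a random element of $L^2(\Omega)$. Both losses are bounded on $\Theta\times\Theta$.

### 4.1. Consistency under Unknown Noise

**Corollary 1.** *Let $\theta\in\Theta$ have separating $\mu$ and fully rich $f$. Let $u$ have a known, everywhere positive density, and let $\eta$ be unknown. Choose $(\hat\theta,\hat\eta)$ to minimize, within $1/N$, the bounded Lipschitz distance between the model law and the empirical law of $(u,y)$. Then $\mathcal W(\theta,\hat\theta)\to0$ almost surely.*

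*Proof.* Almost surely, the fitted laws converge weakly to the true law. Since $X$ is bounded, the $\hat\eta$ are tight. The map $(f,w,u)\mapsto x(w,u)$ is continuous, so every limit point $(\theta',\eta')$ generates the true law. Lemma 1 and the proof of Theorem 1 give $\mathcal W(\theta,\theta')=0$. Finally, $\Theta$ is compact and $\mathcal W$ is continuous. ∎

### 4.2. Lipschitz Stability

Fix an integer $m>n/2+s+2$, and measure $\rho$ in the Hilbert space $\mathcal E=L^2(\Omega;H^{-m}(\mathbb R^n))$. The map $u\mapsto\delta_u$ has $\lceil s\rceil+1$ bounded derivatives in $H^{-m}$. Hence $x\mapsto\rho_x$ is bounded in $\mathcal C^s$ uniformly over $\Theta$, and $\theta\mapsto\rho^\theta\in\mathcal E$ is continuous.

**Definition 3 (Regularity).** We call $\theta\in\Theta$ *regular* if $\mu$ is separating, $f$ is rich on $\Omega$, and $B(x)\ne0$ on $\overline\Omega$.

The last condition is open. For $p\ge3$ it is also dense: $B(X)$ is a null set in $\mathbb R^{d\times n}$, so almost every linear perturbation of $f$ satisfies it.

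We need an infinitesimal form of Proposition 1.

**Lemma 5.** *Let $\mu$ be separating, and let $\Lambda$ be real with $\Lambda(1)=0$. Suppose $\Phi_\Lambda(\ell,\det H)$ lies in the range of $d\Phi_\mu$ at $(\ell,\det H)$ whenever this pair is admissible. Then there is a real affine vector field $S$ with $\Lambda(P)=\int S\cdot\nabla P\,d\mu$ for all $P\in\mathcal P_{K+n}$.*

**Proposition 3 (Stability).** *Every regular $\theta_0$ has a neighborhood $\mathcal U$ in $\Theta$ and a constant $C$ with the following property. For $\theta\in\mathcal U$ and any $\theta'\in\Theta$, put $\delta=\|\rho-\rho'\|_{\mathcal E}$. There is $\tau$, with the coefficients of $\tau$ and $\tau^{-1}$ bounded by $C$, such that for all $w\in W$,*

$$|\mu-\tilde\mu|+\|\nabla(F_w-\tilde F_w)\|_{L^2(\Omega)}+\|q_\cdot(w)-\tilde q_\cdot(w)\|_{L^2(\Omega)}+\|\nabla^2(F_w-\tilde F_w)\|_{L^2(\Omega_0)}\le C\delta.$$

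*Proof.* It suffices to show that any sequences $\theta_j\to\theta_0$ and $\theta'_j\to\theta'$ have a subsequence on which the bounds hold with a fixed constant. If $\delta_j$ has a positive limit, take $\tau=\mathrm{id}$. Otherwise, Proposition 2 gives a map $\tau_0$ aligning $\theta'$ with $\theta_0$.

**Step 1: choice of labels.** Choose $\tau_j$ in a fixed compact neighborhood of $\tau_0$ to minimize $|\Lambda_j|$, where $\Lambda_j=\tilde\mu_j-\mu_j$. Then $\Lambda_j\to0$. By (S1), only the identity among affine bijections preserves $\mu_0$ on $\mathcal P_{K+n}$. Hence $\tau_j\to\tau_0$. For large $j$ the minimizer is interior, so

$$\Lambda_j\ \perp\ \Big(P\mapsto\int S\cdot\nabla P\,d\tilde\mu_j\Big)\quad\text{for every real affine vector field }S.\tag{9}$$

**Step 2: linearization.** For $x\in\overline\Omega$ and $|v|\le2$, let $z_j=(\ell_{x,v},q_x)$ for $\theta_j$. Let $\tilde z_j$ be the corresponding pair for the relabeled $\theta'_j$. Both converge uniformly to the pair $z_0$ for $\theta_0$. Put

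$$A_j=\int_0^1d\Phi_{\mu_j}\big(z_j+t(\tilde z_j-z_j)\big)\,dt.$$

Then $A_j\to d\Phi_{\mu_0}(z_0)$ uniformly. All the measures $\rho_x$ are supported in a fixed ball, so (3) gives

$$A_j(\tilde z_j-z_j)=E_j-\Phi_{\Lambda_j}(\tilde z_j),\qquad|E_j|\le C\delta_j(x),\tag{10}$$

where $\delta_j(x)=\|\rho_{j,x}-\rho'_{j,x}\|_{H^{-m}}$.

**Step 3: the moments.** We claim that $|\Lambda_j|\le C\delta_j$ along a subsequence. If not, pass to a subsequence on which $\Lambda_j/|\Lambda_j|\to\Lambda$ and $\delta_j(x)/|\Lambda_j|\to0$ for almost every $x$. Then $|\Lambda|=1$ and $\Lambda(1)=0$.

Divide the right side of (10) by $|\Lambda_j|$ and append it to $A_j$ as a column. The resulting matrix has rank at most $D$. In the limit,

$$\operatorname{rank}\,[\,d\Phi_{\mu_0}(z_0)\ \ \Phi_\Lambda(z_0)\,]\le D.$$

This extends to all $x\in\Omega$ by continuity, and to all $v$ because the entries are polynomial in $v$. The minors of size $D+1$ are polynomials in the jet of degree at most $(D+1)(K+n)\le r$. By richness they vanish on all of $J$.

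By (S2) and Lemma 5, $\Lambda(P)=\int S\cdot\nabla P\,d\mu_0$ for some $S$. The limit of (9) then gives $\Lambda\perp\Lambda$, a contradiction.

**Step 4: the objectives.** Since $B\ne0$ on $\overline\Omega$ for $\theta_0$, each $x$ has a ball of vectors $v$, of fixed radius and inside $\{|v|\le2\}$, on which $|B(x)v|\ge c$. By (S2) and compactness, $A_j$ is uniformly injective there for large $j$. So (10) gives $|\tilde z_j-z_j|\le C(\delta_j(x)+\delta_j)$. Since $\ell_{x,v}$ is linear in $v$, the bounds on gradients and determinants follow.

Finally, for each $w\in W$, the difference $\psi=\tilde F_w-F_w$ solves

$$\operatorname{tr}(G\,\nabla^2\psi)=\tilde q_x(w)-q_x(w),\qquad G=\int_0^1\operatorname{cof}(\nabla^2F_w+t\nabla^2\psi)\,dt.$$

For large $j$, the coefficients are uniformly elliptic and uniformly Hölder continuous. The interior estimate (Gilbarg and Trudinger 2001, Theorem 9.11) reads

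$$\|\psi\|_{H^2(\Omega_0)}\le C\big(\|\psi\|_{L^2(\Omega)}+\|\operatorname{tr}(G\nabla^2\psi)\|_{L^2(\Omega)}\big).$$

Subtract the mean of $\psi$ and apply the Poincaré inequality to obtain the Hessian bound. ∎

### 4.3. Convergence Rate for the Objectives

**Assumption 1.** (i) The price has a known bounded density $\pi$ with bounded support. It is bounded away from zero on a ball $U$ that contains $\nabla f_i(X)$ for all $f$ satisfying (8).

(ii) The noise law is known, and $|\mathbb Ee^{it\cdot\varepsilon}|\ge c(1+|t|)^{-\beta}$ for some $\beta\ge0$.

Part (ii) covers Laplace noise and, with $\beta=0$, exact observations.

We use a deconvolution kernel, as in Fan (1991). Take $\kappa\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\kappa_h=h^{-n}\kappa(\cdot/h)$. Fourier division gives $\kappa_h^*$ with $\mathbb E\kappa^*_h(t+\varepsilon)=\kappa_h(t)$ and $\|\kappa^*_h\|_2^2\le Ch^{-n-2\beta}$. With $h=N^{-1/(2s+2\beta+n)}$, define

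$$\hat\rho_x=\frac1N\sum_{j=1}^N\kappa_h^*(y_j-x)\frac{\mathbf 1_U(u_j)}{\pi(u_j)}\,\delta_{u_j},\qquad\hat\theta\in\arg\min_{\theta'\in\Theta}\|\rho^{\theta'}-\hat\rho\|_{\mathcal E}.\tag{11}$$

A measurable minimizer exists by compactness and continuity.

**Theorem 2 (Rate for the objectives).** *Suppose Assumption 1 holds.*

**(a)** *Every regular $\theta_0$ has a neighborhood $\mathcal U$ on which the estimator (11) satisfies*
$$\sup_{\theta\in\mathcal U}\mathbb E\,\Delta(\theta,\hat\theta)^2\le CN^{-2s/(2s+2\beta+n)}.$$

**(b)** *Let $p\ge n+1$. Suppose $\theta_0$ satisfies (8) strictly, $B$ has rank $n$ somewhere in $\Omega_0$, and $\mu$ has a density $\varphi$ with $\sqrt\varphi\in H^1(\mathbb R^d)$. For every neighborhood $\mathcal U$ of $\theta_0$ and all large $N$, every estimator satisfies*
$$\sup_{\theta\in\mathcal U}\mathbb E\,\Delta(\theta,\hat\theta)^2\ge cN^{-2s/(2s+n)}.$$

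The densities in (b) are weakly dense. So by Lemmas 2 and 3, regular models satisfying (b) exist for every $p\ge n+1$.

*Proof.* (a) By (2), $\mathbb E\hat\rho_x=\int\kappa_h(x'-x)\rho_{x'}\,dx'$ for $x\in\Omega$ and small $h$. The bias in $\mathcal E$ is $O(h^s)$, and the variance is $O(N^{-1}h^{-n-2\beta})$. Since $\|\rho^{\hat\theta}-\rho^\theta\|\le2\|\hat\rho-\rho^\theta\|$, we obtain

$$\sup_{\theta\in\Theta}\mathbb E\|\rho^{\hat\theta}-\rho^\theta\|_{\mathcal E}^2\le CN^{-2s/(2s+2\beta+n)}.\tag{12}$$

Now apply Proposition 3.

(b) We may assume exact observations, since noise can be added afterwards. The average objective is $F_{\bar w}$, where $\bar w$ is the mean of $\mu$. Because $F_w$ is affine in $w$, the $L^2(\Omega_0)$ error in its Hessian is at most $C\Delta$. It suffices to bound this error from below.

Let $h=N^{-1/(2s+n)}$. In a closed ball of $\Omega_0$ where $B$ has rank $n$, place order $h^{-n}$ disjoint cubes of side $h$, with centers $x_j$. For each cube, either add the bump $\psi=c_1h^{s+2}\chi((x-x_j)/h)$ to all objectives or add nothing. Here $\chi\ne0$ is smooth and supported inside the unit cube. For small $c_1$ and large $N$, all these models lie in $\mathcal U$.

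Switching one bump does not change the optimality conditions outside its cube. So it does not change the law of $(x,u)$ there. Inside the cube, put

$$\zeta=B(B^TB)^{-1}\nabla\psi,\qquad z=w+\zeta(x).$$

Then $u=\nabla F_z(x)$, and $(x,z)$ has density

$$\pi(\nabla F_z(x))\ \varphi(z-\zeta)\ \det\big(\nabla^2F_{z-\zeta}(x)+\nabla^2\psi(x)\big).$$

Without the bump, the same formulas hold with $\psi=0$ and $\zeta=0$. Thus $(x,u)$ is the same function of $(x,z)$ in both models.

The determinants are bounded above and away from zero near $W$. Also, $\|\sqrt\varphi(\cdot-\zeta)-\sqrt\varphi\|_2\le C|\zeta|$. The squared Hellinger distance for one observation is therefore at most

$$C\int(|\zeta|^2+|\nabla^2\psi|^2)\,dx\le Cc_1^2h^{2s+n}=Cc_1^2/N.$$

Each bump has $\|\nabla^2\psi\|_2^2$ of order $h^{2s+n}$. For small $c_1$, Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a squared risk of at least $ch^{-n}h^{2s+n}=ch^{2s}$. ∎

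## 5. Learning the Distribution of Preferences

The decisions at $x$ carry information on the Fourier transform of $\mu$ along the range of $B(x)$. As $x$ varies, these ranges sweep out at most $2n$ dimensions. This is the source of the threshold.

**Definition 4 (Visibility and blindness).** Put $M=\dim\mathcal P_n$. We call $f$ *visible* if, for each unit vector $\xi\in\mathbb R^d$, there are $M$ points $(x_j,v_j)\in\Omega\times\mathbb R^n$ such that:

- $B(x_j)v_j=\xi$;
- the map $(x,v)\mapsto B(x)v$ has surjective differential at each $(x_j,v_j)$;
- $q_{x_1},\dots,q_{x_M}$ form a basis of $\mathcal P_n$.

We call $f$ *blind* if some unit vector $\xi$ satisfies $\inf_{x\in X}\operatorname{dist}(\xi,\operatorname{range}B(x))>0$.

**Lemma 6.** *Visibility is open in $C^2$. Near a visible $f$, the vectors $v_j$ and the coefficients in $\sum_jc_jq_{x_j}=1$ can be bounded uniformly in $\xi$ and $f$. Among objectives satisfying (8) strictly, with the $\mathcal C^{s+2}$ topology:*

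**(a)** *if $p\le n+1$, visible objectives are dense;*

**(b)** *if $n+1<p\le2n+1$, visibility and blindness each hold on a nonempty open set;*

**(c)** *if $p>2n+1$, blindness holds on an open dense set.*

**Theorem 3 (Rate for the preferences).** *Suppose Assumption 1 holds.*

**(a)** *There is $\gamma=\gamma(n,p,s,\beta)>0$ such that every regular $\theta_0$ with visible objectives has a neighborhood $\mathcal U$ on which the estimator (11), with the least allowed $m$, satisfies*
$$\sup_{\theta\in\mathcal U}\mathbb E\,\mathcal W(\theta,\hat\theta)\le CN^{-\gamma}.$$

**(b)** *Let $f$ satisfy (8) and be blind and rich on $\Omega$. Take any sequence of estimators, even one that knows $f$ and sees exact decisions. For a dense $G_\delta$ set of smooth weight densities on $W$,*
$$\limsup_{N\to\infty}N^\gamma\,\mathbb E\,\mathcal W(\theta,\hat\theta)=\infty\quad\text{for every }\gamma>0.$$

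*Proof.* (a) Apply Proposition 3 with $\theta'=\hat\theta$. Since $\mathcal W$ is bounded, we may assume $\delta\le1$. The measures $\mu$ and $\tilde\mu$ are supported in a fixed ball. The bounds on gradients and determinants extend to $w$ in this ball, because these are polynomials in $w$ of bounded degree.

Put $a=\min(s,1)$ and $\alpha=2a/(2a+n)$. On the convex set $\Omega$, a function with bounded $\mathcal C^a$ norm and $L^2$ norm $O(\delta)$ is uniformly $O(\delta^\alpha)$. This applies to $\rho_x-\rho'_x$, to $\nabla F_w-\nabla\tilde F_w$, and to $q_x-\tilde q_x$.

Test $\rho_x-\rho'_x$ against $e^{iv\cdot u}$ times a fixed smooth cutoff equal to one on $U$. This function has $H^m$ norm $O((1+|v|)^m)$. Replacing $\tilde F,\tilde q$ by $F,q$ gives

$$\Big|\int e^{iv\cdot\nabla F_w(x)}q_x(w)\,d(\mu-\tilde\mu)(w)\Big|\le C(1+|v|)^m\delta^\alpha.$$

Given a unit vector $\xi$, take $x=x_j$ and $v=tv_j$. The exponential is $e^{it\xi\cdot w}$ times a constant of modulus one. Remove that constant and sum with the coefficients $c_j$ of Lemma 6:

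$$\Big|\int e^{it\xi\cdot w}\,d(\mu-\tilde\mu)\Big|\le C(1+|t|)^m\delta^\alpha.$$

Convolve both measures with a smooth compactly supported probability density of width $b\le1$. By Fourier inversion, the resulting densities differ by at most $Cb^{-m-d}\delta^\alpha$. Hence

$$W_1(\mu,\tilde\mu)\le C\inf_{0<b\le1}(b+b^{-m-d}\delta^\alpha)\le C\delta^{\alpha/(m+d+1)}.$$

Finally, $\mathcal W\le C\delta+CW_1(\mu,\tilde\mu)$. Jensen's inequality and (12) complete the proof.

(b) Smooth densities form a complete metrizable space in the $C^\infty$ topology. For fixed $\gamma,C$, consider the densities whose risk is at most $CN^{-\gamma}$ for all $N$. This set is closed. By Baire's theorem, it suffices to show that it has empty interior.

Suppose it contains a $C^k$ neighborhood of $\varphi$. Take $\xi$ from the definition of blindness. Choose a nonzero $\chi\ge0$ in $C_c^\infty(\operatorname{int}W)$, supported where $\varphi>0$, and set

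$$\varphi_\lambda=\varphi+\lambda^{-k-2}\,\partial_\xi\big(\chi(w)\sin(\lambda\xi\cdot w)\big).$$

For large $\lambda$, this is a density in that neighborhood. The 1-Lipschitz test function $\lambda^{-1}\cos(\lambda\xi\cdot w)$ gives $W_1(\varphi,\varphi_\lambda)\ge c\lambda^{-k-2}$. Richness makes the affine map $w\mapsto\nabla F_w\in L^2(\Omega)$ injective. So the same lower bound holds for $\mathcal W$.

We now compare the two data laws, including decisions on the boundary of $X$. Let $\Pi$ be the projection onto $X$, and consider the normal map of Robinson (1992),

$$\Gamma_w(t)=\nabla F_w(\Pi t)+t-\Pi t.$$

By the optimality conditions, $\Gamma_w(t)=u$ exactly when $t=x+u-\nabla F_w(x)$ with $x=x(w,u)$, and then $\Pi t=x$. Thus $\Gamma_w$ is a Lipschitz bijection of $\mathbb R^n$.

Almost everywhere, the derivative $P$ of $\Pi$ is symmetric with $0\preceq P\preceq I$. The Jacobian of $\Gamma_w$ is then

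$$j(t,w)=\det\big(I-P+P^{1/2}\nabla^2F_w(\Pi t)P^{1/2}\big)\ge0.$$

This is a polynomial in $w$ of degree at most $n$ with bounded coefficients. By the area formula, for $|\psi|\le1$ the two expectations of $\psi(x,u)$ differ by

$$\iint\psi(\Pi t,\Gamma_w(t))\,\pi(\Gamma_w(t))\,j(t,w)\,(\varphi_\lambda-\varphi)(w)\,dw\,dt.$$

Only a bounded set of $t$ contributes. For each $t$, blindness gives a unit vector $e\in\ker B(\Pi t)^T$ with $e\cdot\xi\ge c$. The first two factors are constant along lines in direction $e$. Along each such line, the remaining factors oscillate at frequency at least $c\lambda$, with smooth compactly supported amplitudes whose derivatives are uniformly bounded.

Repeated integration by parts now shows that the total variation distance between the data laws is $O(\lambda^{-A})$ for every $A$. Take $\lambda=N^{\gamma/(2k+4)}$. The total variation distance for $N$ observations tends to zero, while the populations are at distance at least $cN^{-\gamma/2}$. By the triangle inequality, one of the two risks is at least $cN^{-\gamma/2}$ for large $N$. This is a contradiction. ∎

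Call $f$ *learnable* if it satisfies (8) and some estimator attains a polynomial rate in $\mathcal W$ at $(f,\mu)$ for every separating $\mu$.

**Corollary 2 (Threshold).** *Under Assumption 1, the learnable objectives have nonempty interior in $\mathcal C^{s+2}$ if and only if $p\le2n+1$.*

*Proof.* Let $p\le2n+1$. By Lemmas 3 and 6, there is a nonempty open set of visible, rich objectives with $B\ne0$ on $\overline\Omega$. For $p\ge3$ this uses density of the last condition, and for $p=2$ it uses density of visibility. Theorem 3(a) applies on this set.

Let $p>2n+1$. Objectives that are blind and rich are then dense. For each of them and each estimator, the $G_\delta$ set of Theorem 3(b) contains a separating density, by Lemma 2. ∎

## 6. Conclusions

When prices vary, anonymous decisions generically determine both the criteria of a population and the distribution of its weights, up to relabeling and among models with no more criteria. The number of criteria does not affect the exponent in Theorem 2(a). It does decide whether the preference distribution can be learned at a polynomial rate on an open set of problems, and the threshold is $2n+1$.

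Several questions remain. Our constants depend on $p$ and on the model, and we give no efficient algorithm for (11). We do not claim that the exponent in Theorem 2(a) is optimal for $\beta>0$, or that the exponent in Theorem 3(a) is optimal. For Gaussian or unknown noise, we prove identification and consistency only.

## Appendix. Omitted Proofs

### A.1. Proof of Lemma 1

By continuity, $P_u=P'_u$ for every $u$. For almost every $u_0$, the support functions of $X$ and $X'$ are differentiable at $u_0$, with gradients $x_0$ and $x'_0$. As $t\to\infty$, we have $x(w,tu_0)\to x_0$ and $x'(w,tu_0)\to x'_0$. So $\eta$ shifted by $x_0$ equals $\eta'$ shifted by $x'_0$.

Either hypothesis gives $x_0=x'_0$, and hence $\eta=\eta'$. The support functions have equal gradients almost everywhere, so $X=X'$.

The characteristic function of $\eta$ is nonzero near the origin, and those of the bounded decisions are entire. Hence the laws of the noiseless decisions agree for every $u$. Equation (2) and weak continuity in $x$ give $\rho_x=\rho'_x$. ∎

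### A.2. Proof of Lemma 2

We use a dimension count of the kind used in Whitney's embedding theorem. Suppose an algebraic family of subspaces of $\mathcal P_{K+n}$ has $e$ parameters, and each subspace has dimension greater than $e$. Then the functionals annihilating some member lie in a proper algebraic cone. Below, $R$ ranges over univariate polynomials of degree at most $K$.

*(S1).* Two distinct admissible pairs have $2D$ parameters. Failure means that $\mu$ annihilates the image of
$$R\mapsto R(\ell_1)q_1-R(\ell_2)q_2.$$

Suppose the kernel contains $R_1,R_2$ with $\deg R_1=\deg R_2+1$. Then $(R_1/R_2)(\ell_1)=(R_1/R_2)(\ell_2)$. At infinity, $(R_1/R_2)(t)=at+b+o(1)$ with $a\ne0$. So $\ell_1-\ell_2\to0$ along every general ray. This forces $\ell_1=\ell_2$ and then $q_1=q_2$, a contradiction.

Thus no two consecutive degrees occur in the kernel, and its dimension is at most $(K+1)/2$. The image has dimension at least $2D+1$.

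*(S2).* An admissible pair and a nonzero tangent vector $(\dot\ell,\dot q)$ have $2D$ parameters. Failure means that $\mu$ annihilates the image of
$$R\mapsto R'(\ell)\dot\ell q+R(\ell)\dot q.$$
Two independent elements of the kernel would have a nonzero Wronskian, forcing $\dot\ell q=\dot q=0$. So the image has dimension at least $K>2D$.

*(S3).* An admissible pair has $D$ parameters, and any $D+1$ of the polynomials $\ell^kq$ are independent. There are finitely many choices of exponents.

*(S4).* This follows if the moment matrix indexed by monomials of degree at most $2n$ is nonsingular. Its determinant uses moments of order at most $4n\le K+n$ and is nonzero for the uniform distribution.

A proper algebraic cone cannot contain the hyperplane $\Lambda(1)=1$. Multiplying equations for the exceptional sets therefore gives the required polynomial. Moment vectors of distributions on $W$ have nonempty interior in the real part of this hyperplane. So the polynomial is nonzero on a nonempty weakly open set, which contains some $\mu_1$ with a smooth density. For any $\mu$, it is nonzero at $(1-t)\mu+t\mu_1$ for all but finitely many $t$. Both density claims follow. ∎

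### A.3. Proof of Lemma 3

Fix a degree, and let $e$ be the dimension of the space of polynomials on $J$ up to that degree. The required property holds exactly when some $e$ jets have a nonzero evaluation determinant. This is open in $C^2$.

Fix $e$ distinct points of $\Omega$ and $v\ne0$. Hermite interpolation gives a polynomial tuple $g$ for which the jets of $f+g$ at these points take any prescribed real values. Choose values with nonzero determinant. The determinant for $f+tg$ is a nonzero polynomial in $t$, so it is nonzero for arbitrarily small $t$. This proves density. Baire's theorem, applied over all degrees, gives the last claim. ∎

### A.4. Proof of Lemma 4

For nonconstant $\ell$, the linear map $Q\mapsto\Phi_\mu(\ell,Q)$ is injective by (S3). Solvability is expressed by the vanishing of minors. So a unique solution exists for all $H$ and all nonconstant $\ell$, and it is holomorphic by Cramer's rule.

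By (F1), the solution is invariant under $\ell\mapsto\lambda\ell+c$. For fixed $H$, it is therefore holomorphic on the compact projective space $\mathbb P(\mathcal P_1/\mathbb C)$, and hence constant. Call it $Q_H$. The powers of nonconstant affine functions span $\mathcal P_K$, so

$$\Lambda(P\det H)=\int PQ_H\,d\mu\qquad(P\in\mathcal P_K).$$

Take $H=I$ and $H=\ell I$. Since $3n\le K$, we get $\int P\,(Q_{\ell I}-\ell^nQ_I)\,d\mu=0$ for all $P\in\mathcal P_{2n}$. Choose $P$ to be the complex conjugate of the difference. Then (S4) gives $Q_{\ell I}=\ell^nQ_I$.

Since $\deg Q_{\ell I}\le n$, the polynomial $Q_I$ is constant. Thus $\Lambda(P\ell^n)=Q_I\int P\ell^n\,d\mu$ for all $P\in\mathcal P_K$ and all $\ell$. These products span $\mathcal P_{K+n}$. ∎

### A.5. Proof of Lemma 5

Write $q=\det H$. By (S2), the system

$$\Lambda(\ell^kq)=\int(k\ell^{k-1}\dot\ell\,q+\ell^k\dot q)\,d\mu,\qquad0\le k\le K,$$

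has a unique solution $(\dot\ell,\dot q)$, holomorphic in $(\ell,H)$ wherever $(\ell,q)$ is admissible. By (F2) and Hartogs' extension theorem, it extends to all $H$.

Uniqueness shows that $\dot\ell$ is unchanged by scaling $H$. By continuity at $H=0$, it is independent of $H$. As in (F1), uniqueness also gives $\dot\ell(\lambda\ell+c)=\lambda\dot\ell(\ell)$. So $\dot\ell$ is a holomorphic function of $\nabla\ell\in\mathbb C^d\setminus\{0\}$, homogeneous of degree one. Such a function is linear: directly if $d=1$, and by Hartogs' theorem otherwise. Thus $\dot\ell=S\cdot\nabla\ell$ for a complex affine vector field $S$.

Put $\Lambda_S(P)=\int S\cdot\nabla P\,d\mu$. The product rule gives

$$\Phi_{\Lambda-\Lambda_S}(\ell,q)=\Phi_\mu(\ell,\ \dot q-S\cdot\nabla q).$$

Since $(\Lambda-\Lambda_S)(1)=0$, Lemma 4 yields $\Lambda=\Lambda_S$. As $\Lambda$ is real, we may replace $S$ by its real part. ∎

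### A.6. Proof of Lemma 6

By the implicit function theorem, the points $(x_j,v_j)$ persist under small changes of $\xi$ and of $f$ in $C^2$. So do the rank and basis conditions. Compactness of the unit sphere gives openness and the uniform bounds.

The polynomials $\det(I+\sum_iw_iG_i)$, with $G_i$ real and symmetric, span $\mathcal P_n$, because they include all $(1+a\cdot w)^n$. They still span if $(G_i)$ is restricted to a dense set.

(a) Fix $M$ distinct points of $\Omega$. As in Lemma 3, an arbitrarily small polynomial perturbation makes each $B(x_j)$ have rank $d\le n$ and makes the $q_{x_j}$ a basis. This implies visibility.

(b) Given a unit vector $\xi$, choose a $d\times n$ matrix $B_1$ of rank $n$ with first column $\xi$. Consider the quadratic map
$$g(x)=B_1x+\tfrac12(x^TG_ix)_{i\le d},$$
with Jacobian $B_g$. At $(0,e_1)$, the differential of $(x,v)\mapsto B_g(x)v$ has two $d\times n$ blocks. One is $B_1$. The other has rows $e_1^TG_i$ and is arbitrary. Since $d\le2n$, the differential is onto for a dense set of $(G_i)$.

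Choose $M$ such tuples whose determinants form a basis of $\mathcal P_n$. The corresponding $M$ quadratic maps, on the unit ball, serve all directions near $\xi$. By compactness, finitely many maps serve the whole sphere. Let $g\in C_c^\infty(\mathbb R^n;\mathbb R^d)$ agree with translates of them on disjoint closed unit balls. For $x_0\in\Omega$, set

$$f_p=\tfrac12|x|^2,\qquad f_i=f_p+\lambda b^2g_i\big((x-x_0)/b\big).$$

Choose $b$ small enough that the rescaled balls lie in $\Omega$. Then choose $\lambda>0$ small enough that (8) holds strictly. The scaling multiplies the Jacobian by $\lambda b$ and replaces each determinant $q(w)$ by $q(\lambda w)$. It preserves all the conditions, so $f$ is visible.

For blindness, take instead $(f_i-f_p)_{i\le d}=\lambda B_1x$. Since $n<d$, some unit vector is orthogonal to the range of $B_1$. It stays at positive distance from all the ranges for nearby $f$.

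(c) Now $d>2n$. Matrices of rank less than $n$ have codimension $d-n+1>n$. So after almost every linear perturbation of $f$, the matrix $B(x)$ has rank $n$ throughout $X$. This condition is open.

Under it, the vectors $B(x)v/|B(x)v|$ form a compact Lipschitz image of $X\times S^{n-1}$. This image has dimension at most $2n-1<d-1$, so it misses a unit vector. The union of the ranges is a closed cone missing that vector, and $f$ is blind. ∎
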